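# VECTOR SUMMATION BY RANDOM GOSSIP IN ALMOST OPTIMAL TIME WITH MESSAGES OF SQUARE-ROOT LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nodes that communicate through two-way contacts which they cannot choose. The contacts are drawn independently from fixed, unknown distributions, and each carries $b$ words in either direction. Every node holds a vector of $d$ words. We show that, for any fixed $\gamma>0$, if $b\ge\sqrt d$ and $b$ exceeds a constant, the exact sum can be computed with high probability in $O(N^\gamma(T_0+T^*))$ rounds. Here $N$ bounds the size of the instance, $T_0$ is a known bound on the rumor spreading time, and $T^*$ is the time needed to move $d$ words between the worst pair of nodes when all contacts are known in advance. On every such network, $T^*$ is a lower bound for all algorithms. We apply the result to well-conditioned convex programs with many coupling constraints.

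**Key words.** gossip algorithms, distributed summation, network coding, convex optimization

**AMS subject classifications.** 68W15, 68W20, 90C25

## 1. Introduction.

Dual methods reduce a separable convex program with $m$ linear constraints to repeated sums of vectors in $\mathbf R^m$. Mosk-Aoyama, Roughgarden, and Shah [14] used this reduction to optimize in networks without infrastructure, where nodes talk only to random neighbors. They estimate the $m$ coordinates one after another, so their running time contains the product of $m$ and the time to cross the network.

Some dependence on each quantity is unavoidable, but their product can be far too large.

*Example 1 (a path).* On a fixed path of $n$ nodes, suppose that a vector fills $k$ messages. Any summation routine that handles these $k$ pieces in succession needs $k(n-1)$ rounds. Pipelining needs $O(n+k)$.

Pipelining uses the same links many times. In a gossip network, two nodes that meet may never meet again. The routes with small delay may also differ from those with large capacity. We ask for the best possible time for a vector sum on each individual network, and whether one algorithm can approach it without knowing the network.

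**1.1. Related work.** The subroutine of [14] is due to Mosk-Aoyama and Shah [15], and is related to an estimator of Cohen [4]. It reaches relative error $\epsilon$ in about $\epsilon^{-2}$ rumor spreading times per coordinate. Averaging algorithms [1, 13] depend only logarithmically on the accuracy, but their speed is set by a spectral gap. The accelerated method of Even et al. [8] depends on the gap and on effective resistances. The exact majority protocols of Rybicki et al. [18] are also governed by a relaxation time. When nodes may choose whom to call, they can build a spanning tree and aggregate on it; see Dufoulon, Moses, and Pandurangan [7].

For a fixed and known graph, Chattopadhyay et al. [3] relate the round complexity of coordinatewise functions to flows over time and to packings of shallow trees. In a fixed network one can also obtain a code for summation by reversing a linear code for broadcast; see Rai and Dey [17]. Neither method applies when contacts cannot be scheduled or replayed.

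For dissemination, random linear network coding [12] is as fast as a schedule chosen in hindsight [11], provided that its headers fit in a message. Haeupler and Karger [10] study the cost of these headers, which is also the source of our condition $b^2\ge d$. Disseminating the inputs would deliver $nd$ words to each node, however, whereas the sum has $O(d)$ words.

**1.2. Our contribution.** We show that, with independent two-way contacts and $b^2\ge d$, adding $n$ vectors takes almost no longer than transmitting one. The comparison holds network by network, against algorithms that know all future contacts. The loss is a factor $N^\gamma$ for any fixed $\gamma>0$, provided that the nodes know the rumor spreading time up to a constant factor. The bound captures the whole tradeoff between delay and capacity.

The algorithm builds a sequence of partitions into *cells*, in the general spirit of [9]. Every cell can compute the span of a few vectors held by its nodes. Like the minimum in [15], the span is insensitive to duplication, so it can be computed over contacts that never recur.

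A cell with few significant neighbors is *dissolved*: each of its nodes joins a neighboring cell to which it has a large flow. This increases the cost of computing spans only additively. Cells with many neighbors are *merged* along expanders. This multiplies the cost by a polylogarithmic factor, but happens only a constant number of times. Partial sums then travel down the sequence of partitions until they meet at single nodes.

**1.3. Organization.** Section 2 gives the model, the results, and the basic tools. Section 3 describes the algorithm when the transmission time is known, and section 4 analyzes it. Section 5 removes that assumption. Section 6 treats convex programs. The appendix contains a decomposition subroutine.

## 2. Problem statement and main result.

A *network* consists of a set $V$ of $n\ge2$ nodes and a finite set of *connectors*. In each round, each connector produces either one pair of nodes, called a *contact*, or nothing. It does so according to its own fixed distribution, independently of the other connectors and rounds. One connector per node gives the gossip model of [14]. One connector per edge gives independent symmetric link failures, and in particular fixed graphs.

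The two nodes of a contact exchange $b$ words in each direction, one pair of words at a time. They act on their states at the start of the round and on what has been said in this contact. Nodes have private random bits and a common round counter. They have no preassigned identifiers, and local computation is free.

A word has $\log_2N$ bits, where $N$ is a power of two. Node $v$ holds $y_v\in\{0,\dots,N-1\}^d$, and every node must output $\sum_vy_v$.

The *time-expanded graph* has vertices $(v,s)$ and arcs $(v,s-1)\to(v,s)$ of infinite capacity. A contact $\{u,v\}$ in round $s$ adds unit arcs $(u,s-1)\to(v,s)$ and $(v,s-1)\to(u,s)$. Paths are *disjoint* if they share no unit arc. Let $F_t(u,v)$ be the maximum flow from $(u,0)$ to $(v,t)$, and define

$$T_k=\min\{t:\ \Pr(F_t(u,v)\ge k)\ge1/2\text{ for all }u\ne v\},\qquad k\ge1.$$

Thus $T_1$ is the rumor spreading time between the worst pair. Flows in consecutive intervals add, and $2c$ fair coins show at least $c$ heads with probability at least $1/2$. Hence

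$$T_{ck}\le2cT_k\quad\text{for all integers }c\ge1.\tag{1}$$

The nodes know $N,b,d$ and an integer $T_0\ge T_1$, and nothing else about the network. We assume that $n$, $d$, $T_0$, and the number of connectors are at most $N$.

**2.1. Main result.**

THEOREM 1. *For each $\gamma\in(0,1)$ there are constants $b_0,N_0$ and an algorithm with the following property. On every network as above with $b\ge b_0$ and $N\ge N_0$, with probability at least $1-N^{-4}$, all nodes halt with the exact sum within*

$$O\big(N^\gamma\,(1+d/b^2)\,(T_0+T_{\lceil d/b\rceil})\big)$$

*rounds.*

The corresponding lower bound is the usual cut argument.

PROPOSITION 2. *If $t<T_{\lceil d/b\rceil}$, there are nodes $u,v$ such that no $t$-round algorithm lets $v$ recover a uniformly random string of $d$ words held by $u$ with probability above $1/2+1/N$. This holds even if all contacts are known in advance.*

*Proof.* For some pair $u,v$, with probability above $1/2$, a cut of at most $\lceil d/b\rceil-1$ unit arcs separates $(u,0)$ from $(v,t)$. Fix such contacts, all random bits, and all other inputs. By induction on time, the states on the sink side are determined by the words crossing the cut. There are at most $d-1$ such words. So $v$ is correct for at most $N^{d-1}$ of the $N^d$ strings. □

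Summation contains this task, since the other inputs may be zero. Theorem 1 is therefore optimal up to $O(N^\gamma)$ on every network, when $b^2\ge d$ and $T_0=O(T_{\lceil d/b\rceil})$.

Most of the work lies in the following statement, whose algorithm we call an *inner run*.

PROPOSITION 3. *Suppose that the nodes know integers $1\le k\le p\le N$ and $T$ with $T_k\le T\le N^3$. Then vectors of $kp$ nonnegative integers of size $N^{O(1)}$ can be summed exactly, with high probability, in $O(N^\gamma T)$ rounds using $O(p)$ words per contact.*

**2.2. Preliminaries.** Put $\ell=\ln N$ and $h=\lceil N^{\gamma/11}\rceil$. The letter $C$ denotes sufficiently large constants. The notation $\tilde O$ hides powers of $\ell$, whose exponents may depend on $\gamma$.

"With high probability" (w.h.p.) means with failure probability at most $N^{-c}$, where $c$ is any prescribed constant. An inner run relies on $N^{O(1)}$ such events. If one fails, we count the run as failed and set all quantities under study to zero. Upper bounds on expectations may then be computed as if the subroutines never erred. Every stage uses fresh rounds and has a length known to all nodes.

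A *window* is $T$ rounds. Its distribution is unchanged by reversing time. Each node draws a random name of $O(1)$ words, and the names are distinct w.h.p. The endpoints of each contact assign it a uniformly random *lane* in $\{1,\dots,k\}$. The number of contacts that satisfy a fixed rule is a sum of independent indicators, so Chernoff bounds apply.

Since $T\ge T_1$, flooding computes a global minimum in $O(\ell)$ windows. This provides common random bits. By [4, 15], $O(\ell)$ minima of exponential variables, rounded to $O(1)$ words, estimate a sum of polynomially bounded nonnegative integers within a factor $1.1$ w.h.p.

Fix a prime field $\mathbf F$ of size $N^{\Theta(1)}$, with a large exponent. A *row* is a vector of $k+O(p)=O(p)$ field elements. In *coded forwarding*, a sender transmits a uniformly random element of the span of the rows it holds. We recall the basic fact from [12].

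LEMMA 4. *Suppose that $r$ linearly independent rows are held at the starting points of $r$ disjoint paths that last at most $t$ rounds. After coded forwarding on any set of arcs containing these paths, the rows held at their endpoints span dimension at least $r$, except with probability $rt/|\mathbf F|$.*

*Proof.* Regard each transmitted row as a combination, with independent uniform coefficients, of the sender's initial and received rows. For each path take the row on its last unit arc, or its initial row if it has no unit arc. Some choice of coefficients simply routes the given rows. Hence some $r\times r$ minor is a nonzero polynomial in the coefficients, of degree at most $rt$. Apply the Schwartz–Zippel lemma. □

Consider a partition of $V$ into cells. A *pooling protocol* takes rows held by the nodes, under the promise that the rows in each cell span dimension at most $k$. It gives every node the span for its own cell, w.h.p. It may use nodes of other cells as relays. Its *cost* is its number of rounds. Pooling provides two services, in all cells at once.

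*Selection.* Suppose that nodes hold records in each lane. A record has a distinct key of $O(1)$ words and a payload of $O(p)$ words. If nodes contribute unit vectors $e_j\in\mathbf F^k$, one pooling reveals which indices $j$ were contributed. A bitwise search with $O(\ell)$ poolings therefore finds the least key in every lane. The winner in lane $j$ then contributes the row $(e_j,\text{payload})$. With $s+1$ repetitions, a cell either lists all records of a lane or learns that there are more than $s$.

In particular, a cell can act as one agent. Its label is its least name, and the owner of that name draws its random bits.

*Rate tests.* The *rate* of a class of contacts is its expected number in one lane of one window. Write $\mu(A,B)$ for the rate of contacts between $A$ and $B$. Given a threshold $\mu_0$, a cell can approximately count a class of its contacts over $\lceil C\ell/\mu_0\rceil$ windows. W.h.p. it obtains either an estimate $\hat\mu\ge\mu_0/2$ within a factor two of the rate, or a correct report that the rate is below $\mu_0$.

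We also need a decomposition lemma. Let $G_1,G_2,\dots$ be independent, identically distributed multigraphs on a set $W$ of at most $N$ agents, with degrees at most $\Delta/2$, where $\Delta\ge2$. Let $w_{aa'}$ be the mean multiplicity of the edge $aa'$. For a partition $\Pi$ of $W$, an *averaging step* applies $I-\mathcal L/\Delta$, where $\mathcal L$ is the Laplacian of the current edges that lie inside parts. Let $H_t$ be the product of $t$ steps, and let $J$ be exact averaging within parts. Define

$$e_t(\Pi)=\mathbf E\sum_{a,a'}|H_t(a,a')-J(a,a')|.$$

LEMMA 5. *Let $\Delta$ and $1/\eta$ be $\tilde O(1)$, and fix $c$. There is $L_0=\tilde O(1)$ such that agents with common random bits can compute, w.h.p. in $\tilde O(h)$ averaging steps on numbers of $O(1)$ words, labels defining a partition $\Pi$ with two properties. The expected $w$-weight between parts is at most $\eta|W|$, and w.h.p. $e_{L_0}(\Pi)\le N^{-c}$.*

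The proof is in the appendix. By Markov's inequality, any later run of $L_0$ steps agrees with $J$ to within $N^{-c/2}$ w.h.p. In particular, that run contains a path in time from each agent to every agent of its part.

## 3. Algorithm description.

**3.1. Building the partitions.** Level $0$ is the partition into single nodes, where pooling is free. While there is more than one cell, the nodes classify the cells and form the next level. A *block* is $M=(h+1)\lceil C\ell\rceil$ windows. Classification and the construction in a merging step observe lane 1 only.

*Classification.* Each cell starts with an empty list and makes up to $h+1$ trials of $\lceil C\ell\rceil$ windows. If it meets an unlisted cell during a trial, it adds one such cell to its list. Otherwise it stops and is *narrow*. A cell that never stops is *wide*.

The nodes estimate the number of cells and the number of narrow cells. If the estimated fraction of narrow cells is at least $1/h$, they perform a dissolving step. Otherwise they perform a merging step.

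*Dissolving step.* Each narrow cell becomes a *candidate* independently with probability $1/(2h)$. Let $Y$ be a candidate, let $X$ be on its list, and let $v\in Y$. Consider paths in one window that start at $v$ and stay in $Y$ until a final contact with $X$. They may use all lanes. Let $\varphi(v,X)$ be the maximum number of disjoint such paths, capped at $k$.

If $X$ is not a candidate, the nodes estimate $\mathbf E\varphi(v,X)$ as follows. The nodes of $X$ hold all of $\mathbf F^k$, and those of $Y$ start with nothing. Coded forwarding runs for one window, from $X$ into $Y$ and inside $Y$. By Lemma 4, the cut bound, and time reversal, the rank at $v$ is w.h.p. a sample of $\varphi(v,X)$.

Each list position is given $Ch\ell$ such experiments. Node $v$ chooses as its *destination* an $X$ whose sample mean is at least $k/(8h)$, if there is one. If all nodes of $Y$ have destinations, then $Y$ is dissolved and each node joins its destination.

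*Merging step.* Each cell becomes a *center* independently with probability $C\ell/h$. Let $Z$ be the set of centers. Wide cells that are not centers are *clients*. Each client $A$ obtains an estimate $\hat\mu$ of $\mu(A,Z)$, using the threshold $1/M$. From then on it *accepts* each contact with a center with probability $1/(2M\hat\mu)$. Let $q(A,B)$ be the expected number of accepted contacts with $B$ per lane and block.

Put $I_0=\log_2N+2$, $\beta=1/(32I_0)$, and $\Lambda=C\ell^2$. Let $U$ be the set of clients that have not yet joined a part. The following *attempt* is made $C\ell^3$ times.

1. Each center $B$ tests its load $q(U,B)$ against the threshold $2$. If it obtains an estimate in $[2^i,2^{i+1})$, it enters the class $Z_i$.
2. A common index $i\in\{0,\dots,I_0-1\}$ is drawn uniformly. Each client in $U$ becomes a *relay* independently with probability $\sigma=\min(1,\Lambda2^{-i})$.
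3. The relays and $Z_i$ apply Lemma 5, with $\Delta=64\Lambda$ and $\eta=\beta^2/50$. Each multigraph consists of the accepted contacts between them in one block. A cell performs an averaging step by listing the values it received.
4. Each $A\in U$ observes $C\ell/\beta$ blocks. It *joins* a part whose centers account for at least $\beta/2$ accepted contacts per block, if there is one.

The clients that join the same part in the same attempt form one new cell. All other cells, including the centers, remain cells. Nodes remember their roles at all earlier levels.

**3.2. Moving the partial sums.** Suppose that level $D$ is $\{V\}$. Put $L=8D$ and $\theta=1/(2D)$. Assign $p$ coordinates to each lane. All lanes now run in parallel, each on its own contacts, and share the selection service. We describe one lane.

A *token* is a vector of $p$ residues held by a node. The modulus is $N^{O(1)}$ and exceeds every possible sum. Initially each node has one token, its input. All operations preserve the sum of the tokens.

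*Handover.* Suppose that a cell knows a vector $y$ and has a class of outgoing contacts of rate $1/\tilde O(h)$ or more. Using a rate test, it thins this class so that the number $r$ of contacts in a trial of $\tilde O(h)$ windows has mean in $[\theta/4,\theta]$. Each of these contacts leaves a token of value $y$ at its far endpoint. The cell then learns $r$ by listing and replaces $y$ with $(1-r)y$. It stops after the first trial with $r=1$. No later message to the receivers is needed.

*Sweep.* For $j=D-1,\dots,0$, the cells of level $j$ act according to the step that produced level $j+1$.

- If it was a dissolving step, each dissolved cell with at most $L$ tokens lists and removes them. It hands each one over to the destination of the node that held it.
- If it was a merging step, the attempts are processed in order. Each client that joined in the current attempt and has between $1$ and $L$ tokens removes them, and hands their sum over to the centers of its part. Each center that received at most $L$ tokens in this attempt collects and removes those tokens. If any center of a part collected a token, the part places the total collected, as one token, in its *leader*, the center with the least label.

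A part finds its leader by passing minima for $L_0$ blocks. It finds the total by $L_0$ averaging steps. Two extra coordinates are averaged: the indicator of the leader and the indicator of having collected a token. Dividing by the first and rounding gives exact integer totals, when $c$ in Lemma 5 is large enough.

At the end of a sweep, each node adds its tokens together. If at most three tokens remain, the cell $V$ lists them and the lane is finished. Otherwise it makes another sweep.

## 4. Convergence analysis.

We first show that each level has a pooling protocol, and then that the sweeps reduce the number of tokens.

LEMMA 6. *W.h.p., every narrow cell has total rate at most $1/10$ to the cells off its list, and every wide cell $A$ satisfies*

$$\sum_{B\ne A}\min(1,M\mu(A,B))\ge h/8.\tag{2}$$

*Proof.* If the unlisted rate exceeds $1/10$ at the start of a trial, that trial finds an unlisted cell w.h.p. This proves the first claim.

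A connector in a given round joins $A$ to at most one other cell. The events that $A$ meets $B$ during a block are therefore negatively associated [6]. If (2) fails, their probabilities sum to less than $h/8$. The probability that $h$ of them occur is then at most $(h/8)^h/h!\le(e/8)^h$. □

The next lemma is where the definition of $T_k$ enters.

LEMMA 7. *Suppose that a dissolving step starts with $K\ge2$ cells and pooling cost $\tau$. The expected number of cells afterward is at most $(1-1/(8h^2))K$. W.h.p., the new partition has a pooling protocol of cost $\tau+O(h^2\ell T)$, and $\mu(Y,X)\ge1/(16h)$ whenever a node of a dissolved cell $Y$ has destination $X$.*

*Proof.* Let $Y$ be narrow and $v\in Y$. With probability at least $1/2$, a window contains $k$ disjoint paths from $v$ to a fixed node outside $Y$. Stop each path when it first leaves $Y$. By Lemma 6, the expected number of contacts between $Y$ and unlisted cells, over all lanes, is at most $k/10$. Hence

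$$\sum_{X\text{ listed}}\mathbf E\varphi(v,X)\ge k/2-k/10\ge k/4.$$

Some listed $X$ thus has $\mathbf E\varphi(v,X)\ge k/(4h)$. Apply Chernoff bounds to $\varphi/k\in[0,1]$. W.h.p. such an $X$ passes the test if it is not a candidate, and every destination satisfies

$$\mathbf E\varphi(v,X)\ge k/(16h).\tag{3}$$

Disjoint paths end in different contacts, so (3) gives the bound on $\mu(Y,X)$.

With probability at least $1/(4h)$, the cell $Y$ is a candidate and no cell on its list is one. In that case $Y$ is dissolved. At least $K/(2h)$ cells are narrow, which gives the expected decrease.

The new pooling protocol has three stages.

1. Treat the list positions in turn, with separate buffers. For the current $X$ on the list of a dissolved cell $Y$, the nodes with destination $X$ contribute their rows. Run coded forwarding inside $Y$ and from $Y$ into $X$ for $Ch\ell$ windows.
2. Run the old protocol once, on the original and received rows of the surviving cells.
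3. Treat the list positions again, and forward the span of $X$ into and inside $Y$ for $Ch\ell$ windows.

By (3), each node with destination $X$ has flow at least $k$ to $X$ in stage 1, w.h.p. The rows contributed in $Y$ for $X$ all come from one new cell. Choose a basis among them, held at nodes $v_1,\dots,v_r$, where $r\le k$ and repetitions are allowed. Attach a source to these nodes by $r$ unit arcs. A cut either contains all $r$ arcs or separates some $v_i$ from $X$, so its capacity is at least $r$. There are thus $r$ disjoint paths, and by Lemma 4 the rows received in $X$ span all the contributed rows.

Stage 2 respects the dimension promise and gives $X$ the span of the new cell. By time reversal, (3), and Lemma 4, stage 3 delivers that span to every node that joined $X$. Different dissolved cells use different contacts, so they all work simultaneously. □

LEMMA 8. *Suppose that a merging step starts with $K$ cells and pooling cost $\tau$. W.h.p. it leaves $O(\ell^4K/h)$ cells, with a pooling protocol of cost $\tilde O(\tau+hT)$. Moreover, $q(A,E)\ge\beta/4$ whenever a client $A$ joins a part $E$.*

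*Proof.* At most $2K/h$ cells are narrow. A wide cell exists, so $K>h$, and w.h.p. $z=|Z|=O(\ell K/h)$. By (2) and a Chernoff bound for the choice of centers, every client has $M\mu(A,Z)\ge1$. Its rate test therefore returns an estimate, and

$$1/4\le q(A,Z)\le1.\tag{4}$$

Consider one attempt, and write $u=|U|$. A center in $Z_i$ has load between $2^{i-1}$ and $2^{i+2}$. Its load from the relays has mean at most $4\Lambda$, and is at most $8\Lambda$ w.h.p. Thus all degrees in a block are at most $\Delta/2$ w.h.p.

For the analysis, replace the multigraph of a block by the empty graph if this degree bound fails. Lemma 5 then applies. The bound still holds w.h.p. after conditioning on the outcome of one connector in one round, so the resulting weights satisfy $w\ge q/2$.

By Chernoff bounds, a client joins only parts with $q(A,E)\ge\beta/4$, and it does join if some part has $q(A,E)\ge\beta$. We claim that if $u\ge16z$, then with probability at least $1/(2I_0)$ at least $\beta u$ clients join.

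By (4), the total load is at least $u/4$. Centers without a class carry less than $2z\le u/8$. So some class $Z_i$ carries at least $u/(8I_0)=4\beta u$. Suppose that this class is drawn, and let

$$U'=\{A\in U:q(A,Z_i)\ge2\beta\}.$$

Then (4) gives $|U'|\ge2\beta u$ and $|Z_i|\le2^{1-i}u\le2\sigma u$.

Given a partition of $Z_i$, call $A\in U'$ *scattered* if $q(A,E)<\beta$ for every part $E$. Call the partition *bad* if at least $\beta u$ clients are scattered. For a fixed bad partition, at least $\sigma\beta u/2$ scattered clients are relays, except with probability $\exp(-\sigma\beta u/8)$. If $\sigma=1$, there is no exception. If $\sigma<1$, then $\sigma\beta u/8\ge\Lambda\beta|Z_i|/16$. There are at most $N^{|Z_i|}$ partitions, so by the choice of $\Lambda$ the statement holds w.h.p. for all bad partitions at once.

Whichever part a scattered relay belongs to, it has $w$-weight at least $\beta/2$ to other parts. An output of Lemma 5 that is bad on $Z_i$ therefore cuts weight at least $\sigma\beta^2u/4$. The expected cut weight is at most $3\eta\sigma u$. By Markov's inequality, the output is bad with probability less than $1/2$. Otherwise at least $\beta u$ clients join, and the claim follows.

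After $C\ell^3$ attempts, fewer than $16z$ clients remain w.h.p. Each attempt creates at most $z$ cells. Adding the centers and the narrow cells gives the stated count.

The new pooling protocol begins with the old one. It then runs three stages for each attempt, with separate buffers for different attempts and roles.

1. For $C\ell/\beta$ blocks, the clients that joined send to the centers of their parts.
2. For $L_0$ blocks, centers and relays send within their parts.
3. For $C\ell/\beta$ blocks, the centers send back to the clients that joined.

Each accepted contact of the relevant kind, in any lane, carries a random row from the sending cell's span. The old protocol runs after every block. A part handles rows from one new cell only, so the dimension promise holds.

View cells as nodes and blocks as rounds. W.h.p. each lane contains a path between any two clients that joined the same part. Choose a basis of at most $k$ rows held by these clients, and assign its rows to different lanes. For each receiving client this gives disjoint paths, and Lemma 4 applies. The protocol uses $\tilde O(1)$ blocks in total. □

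COROLLARY 9. *W.h.p. the construction ends with $D=O(h^2\ell)$, and every level has pooling cost $\tilde O(h^4T)$.*

*Proof.* The number of cells never increases. By Lemma 7, the probability that the construction is unfinished after $s$ dissolving steps is at most $n(1-1/(8h^2))^s$. By Lemma 8, there are $O(1/\gamma)$ merging steps. The additive costs total $\tilde O(h^4T)$, and they are multiplied by $\tilde O(1)$ a constant number of times. □

The partitions need not be nested. The next proof uses only a count of occupied cells.

LEMMA 10. *If a lane starts a sweep with $t$ tokens, it ends with at most $1+t/4$ tokens in expectation.*

*Proof.* Lemmas 7 and 8 supply the rates required for the handovers. In one trial, $r$ is a sum of independent indicators with mean $\rho\in[\theta/4,\theta]$. Hence $\Pr(r=1)\ge\rho(1-\rho)$, and a handover ends within $O(D\ell)$ trials w.h.p. By Wald's identity, the expected number of tokens it creates is

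$$\frac{\rho}{\Pr(r=1)}\le\frac1{1-\theta}.$$

Each handover replaces at least one token, and no other operation increases their number. Let $t_j$ be the number of tokens after level $j$ has acted. Then $\mathbf Et_j\le(1-\theta)^{-D}t\le2t$.

Let $o_j$ be the number of cells of level $j$ that hold a token at that moment, with $o_D=1$. We claim that

$$o_j\le o_{j+1}+t_j/L.\tag{5}$$

At most $t_j/L$ cells hold more than $L$ tokens. We map the other occupied cells injectively to cells of level $j+1$ that were occupied before level $j$ acted.

For a dissolving step, such a cell is a surviving cell $X$. Its tokens came from $X$ or from nodes with destination $X$. Map it to the new cell containing $X$.

For a merging step, such a cell is not a client that joined, since those clients either give up all their tokens or keep more than $L$. It is therefore also a cell of level $j+1$. If it was occupied before, map it to itself. Otherwise it is a center that holds the total of some part, because uncollected tokens remain only in groups of more than $L$. Map it to the cell formed by that part's clients. That cell was occupied, and each part has only one leader. This proves (5).

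The sweep ends with $o_0$ tokens, and summing (5) gives $\mathbf Eo_0\le1+2Dt/L=1+t/4$. □

*Proof of Proposition 3.* An unfinished lane has $t\ge4$ tokens, and then $1+t/4\le t/2$. By Lemma 10, all lanes finish within $O(\ell)$ sweeps w.h.p. The sum of the tokens is preserved, so the output is exact.

By Corollary 9, a selection costs $\tilde O(h^4T)$ rounds. Building one level takes $\tilde O(h^2)$ selections and windows. In a sweep, each of the $D$ levels runs $\tilde O(L)$ handovers in succession. Each handover has $O(D\ell)$ trials. A trial takes $\tilde O(h)$ windows and $O(\ell)$ selections, since $r=O(\ell)$ w.h.p. The other listings and the averaging cost less. The total is $\tilde O(h^{10}T)=O(N^\gamma T)$.

A contact carries one row, one token, or one vector being averaged, together with $O(1)$ words of control data. This is $O(p)$ words. □

## 5. Setting parameters.

It remains to fit the messages into $b$ words and to find the window length.

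*Proof of Theorem 1.* Put $p=\min(d,\lfloor b/C\rfloor)$ and $k=\min(p,\lceil d/b\rceil)$. Divide the coordinates into $\lceil d/(kp)\rceil=O(1+d/b^2)$ batches.

For $T=T_0,2T_0,4T_0,\dots$, perform one inner run per batch. Stop each run at the deadline given by Proposition 3, so that the nodes remain synchronized even if $T$ is too small. Each node then has a proposed sum. It replaces missing entries, and entries outside $[0,N^2)$, by zero.

To check the proposals, the nodes draw a common random $\alpha\in\mathbf F$ and compute

$$\sum_v\sum_{i=1}^dy_{v,i}\alpha^i\in\mathbf F.$$

This is a scalar sum. An inner run with $k=p=1$ and the valid window length $T_0$ computes it. Each node compares the result with the same polynomial formed from its proposal. A global minimum tells all nodes whether every comparison succeeded, in which case they halt.

A wrong proposal passes with probability at most $d/|\mathbf F|$. The first guess with $T\ge T_k$ succeeds w.h.p., and by (1) this guess is at most $4N^2$. The running times form a geometric series, and $T_k\le T_{\lceil d/b\rceil}$. □

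## 6. Extension to convex optimization.

Let node $i$ hold a convex function $f_i$ on a convex set $X_i$, and a matrix $A_i$ with $m$ rows. All nodes know $r\in\mathbf R^m$. Consider

$$\text{(P)}\qquad\text{minimize }\sum_if_i(x_i)\quad\text{subject to }\sum_iA_ix_i=r,\quad x_i\in X_i.$$

Let $x_i(\lambda)$ minimize $f_i(x_i)+\lambda^TA_ix_i$ over $X_i$, and let $g$ be the Lagrange dual function.

We make a curvature assumption of the kind used in [14], in normalized form. The function $g$ has a maximizer $\lambda^*$ with $\|\lambda^*\|\le1$. On the unit ball about $\lambda^*$, the minimizers $x_i(\lambda)$ exist, $g$ is twice continuously differentiable, and the eigenvalues of $-\nabla^2g$ lie in $[1/R,1]$ for a known $R\le N$. On this ball we also assume $\|A_ix_i(\lambda)\|\le N$.

An *$\epsilon$-solution* is a choice of $x_i\in X_i$ at each node with $\|\sum_iA_ix_i-r\|\le\epsilon$ and objective value at most $\mathrm{OPT}+2\epsilon$.

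COROLLARY 11. *In the setting of Theorem 1, let $\epsilon=N^{-a}$ for an integer $a\ge4$. Suppose that $am\le\min(N,b^2)$, and put $k=\lceil am/b\rceil$. Under the assumptions above, an $\epsilon$-solution can be computed with probability at least $1-1/N$ in $O(RaN^\gamma(T_0+T_k))$ rounds. On every network, any algorithm that succeeds with probability at least $2/3$ on all such instances with $R=1$ needs $\Omega(T_k)$ rounds.*

*Proof.* We have $\nabla g(\lambda)=\sum_iA_ix_i(\lambda)-r$. Rounding each coordinate to $O(a)$ words lets the nodes compute this gradient with error at most $\epsilon/(2R)$. This takes $O(1)$ applications of Theorem 1 with $d=am$ and exponent $\gamma/2$.

Start at $\lambda=0$ and take unit ascent steps. The Hessian bounds give

$$\|\lambda^{+}-\lambda^*\|\le(1-1/R)\|\lambda-\lambda^*\|+\epsilon/(2R).$$

The iterates stay in the ball. After $\lceil R\ln(2/\epsilon)\rceil$ steps, $\|\nabla g(\lambda)\|\le\|\lambda-\lambda^*\|\le\epsilon$. By weak duality, the objective value at $x(\lambda)$ is $g(\lambda)-\lambda^T\nabla g(\lambda)\le\mathrm{OPT}+2\epsilon$.

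For the lower bound, take two nodes $u,v$ with $f_u=\|x_u-z\|^2$ and $f_v=\|x_v\|^2$ on $\mathbf R^m$, where $\|z\|\le1$. Impose $x_u-x_v=0$, and give the other nodes trivial data. Then $g(\lambda)=\lambda^Tz-\|\lambda\|^2/2$, so $R=1$. Moreover,

$$f_u+f_v+z^T(x_u-x_v)=\mathrm{OPT}+\|x_u-z/2\|^2+\|x_v-z/2\|^2.$$

Every $\epsilon$-solution thus has $\|x_v-z/2\|^2\le3\epsilon$. So $x_v$ determines $z$ if $z$ lies on a grid of spacing $7\sqrt\epsilon$ in $[0,m^{-1/2}]^m$. For large $N$ this grid has at least $N^{am/4}$ points. Apply Proposition 2 with $d=\lfloor am/4\rfloor$, and then (1). □

For bounded $R$ and $a$, and $T_0=O(T_k)$, the two bounds agree up to $O(N^\gamma)$.

## 7. Discussion.

In a fixed network, summation can be obtained by running a broadcast backward. Theorem 1 shows that the two tasks still have almost the same cost when contacts are random and cannot be replayed, provided that they are independent and two-way, and that $b^2\ge d$.

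Several restrictions remain. The hidden constants grow rapidly as $\gamma$ decreases. For $b^2<d$ the bound has the extra factor $d/b^2$, and we do not know whether it can be removed. The analysis does not cover correlated connectors, changing distributions, or undetected message loss. Finally, the nodes draw random names and store temporary structure, which is a less strict notion of a fully distributed algorithm than that of [14].

## Appendix. Description of the decomposition subroutine.

We prove Lemma 5. The splitting rule uses the Cauchy hashing of Datar et al. [5]. Phases of decreasing sparsity come from work on expander decomposition [2, 16, 20]. Clustering by randomized averaging was studied for well-clustered graphs in [19].

Averaging steps are doubly stochastic and fix $J$, so $e_t$ is nonincreasing in $t$, and $e_0\le2N$. Let $\Pi(a)$ be the part containing $a$, and define $\Psi(\Pi)=\sum_a\ln|\Pi(a)|$. For a refinement $\Pi'$ of $\Pi$, let *cut* be the newly separated $w$-weight, and put

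$$\mathrm{drop}=\Psi(\Pi)-\Psi(\Pi'),\qquad\mathrm{sep}=\sum_a\Big(1-\frac{|\Pi'(a)|}{|\Pi(a)|}\Big).$$

For $1/N\le x\le1$ we have $1-x\le\ln(1/x)\le2\ell(1-x)$. Hence

$$\mathrm{sep}\le\mathrm{drop}\le2\ell\,\mathrm{sep}.\tag{6}$$

The quantity sep is the sum of $J(a,a')$ over ordered pairs separated by $\Pi'$. Place unit mass at every agent. One averaging step for $\Pi$ moves expected mass $2\,\mathrm{cut}/\Delta\le\mathrm{cut}$ between parts of $\Pi'$. Comparing $H_t$ with $J$ gives

$$\mathrm{sep}\le e_t(\Pi)+t\cdot\mathrm{cut}.\tag{7}$$

LEMMA 12. *Let $x_0,\dots,x_s$ be the vectors in any $s$ averaging steps. The sum of $|x_{t-1}(a)-x_{t-1}(a')|$ over all steps $t$ and all edges $aa'$ used in step $t$ is at most $2\Delta\sqrt{s\ell}\,\|x_0\|_1$.*

*Proof.* Scale so that $\|x_0\|_1=1$, and put $\omega=1/|W|$. Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=1/(|y|+\omega)$. Then $\Phi\ge0$ and $\sum_a\Phi(x_0(a))\le\ln(1+|W|)\le2\ell$.

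An agent's new value is a convex combination of its old value and the midpoints of its edges. Each midpoint has weight $2/\Delta$. If an edge has endpoint values $y,y'$, then

$$\Phi(y)+\Phi(y')-2\Phi\Big(\frac{y+y'}2\Big)\ge\frac{(y-y')^2}{4(|y|+|y'|+\omega)}.$$

By convexity and telescoping, the sum of $(y-y')^2/(|y|+|y'|+\omega)$ over all steps and edges is at most $4\Delta\ell$. The sum of the denominators is at most $s\Delta$. The Cauchy–Schwarz inequality finishes the proof. □

A *split* with parameter $s$ proceeds as follows. Put $I_1=\lceil C\ell\rceil$. Draw a common $j\in\{0,\dots,I_1-1\}$ with probability $\pi_j=2^j/(2^{I_1}-1)$, and then a common $t$ uniformly from $\{js,\dots,js+s-1\}$. Each agent draws an independent standard Cauchy value, and $t$ averaging steps are applied. With a common uniform $\zeta\in[0,1)$, each part is refined according to $\lfloor x_t(a)+\zeta\rfloor$.

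LEMMA 13. *Let $s=\tilde O(1)$, and let $\nu$ be any prescribed inverse power of $N$. With $\phi=C\Delta\ell^{3/2}/\sqrt s$, a split satisfies*

$$\mathbf E\,\mathrm{drop}\ge e_{I_1s}(\Pi)/4,\qquad\mathbf E\,\mathrm{cut}\le\phi\,\mathbf E\,\mathrm{drop}+\nu.$$

*Proof.* For $a,a'$ in the same part, let $\delta_{aa'}\le2$ be the $\ell_1$ distance between their rows of $H_t$. Given $H_t$, the difference of their values is distributed as $\delta_{aa'}\xi$, with $\xi$ standard Cauchy. They are separated with probability $\mathbf E\min(1,\delta_{aa'}|\xi|)$. This probability is at least $\delta_{aa'}/4$. By truncating $\xi$ at $N^C$, it is at most $O(\ell)\delta_{aa'}+N^{-C}$.

Within a part, the average of the rows of $H_t$ is the corresponding row of $J$. The triangle inequality and (6) give

$$\mathbf E\,\mathrm{drop}\ge\mathbf E\,\mathrm{sep}\ge\mathbf E\,e_t/4,\tag{8}$$

where the last expectation is over $t$. This implies the first claim.

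For fixed $j$, apply Lemma 12 to each column of $H_{js}-J$. The graph in step $t+1$ is independent of $H_t$. Summing over pairs inside parts, we obtain

$$\mathbf E\sum w_{aa'}\delta_{aa'}\le2\Delta\sqrt{\ell/s}\,\sum_j\pi_je_{js}.$$

Since $\pi_{j+1}=2\pi_j$ and $e_t$ is nonincreasing, the last sum is at most $2N\pi_0+2\,\mathbf E\,e_t$. The term $2N\pi_0$ is smaller than any prescribed inverse power of $N$ when $C$ is large. The upper bound on the separation probability and (8) now give the second claim. □

*Proof of Lemma 5.* Start with the single part $W$ and run $\kappa$ phases, where $\kappa$ is a constant chosen below. Phase $i$ repeats splits with parameter $s_i$. Before each split, the phase ends with probability $1/h$.

Write $L_i=I_1s_i$, and let $\phi_i$ be the value of $\phi$ for $s_i$. Choose $s_1\le s_2\le\cdots$ so that

$$\phi_1\le\frac{\eta}{2\ell},\qquad\phi_{i+1}\le\frac1{4\ell L_i}.$$

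Since $\kappa$ is constant, all $s_i$ can be taken to be $\tilde O(1)$. Each phase has $O(h\ell)$ splits w.h.p., which gives the running time. The total drop is at most $|W|\ell$. By Lemma 13, the expected total cut is at most $\phi_1|W|\ell+\kappa h\nu\le\eta|W|$.

Let $\Pi_i$ be the partition after phase $i$, and let $\psi_i$ be the expected drop during that phase. At each opportunity, continuing is $h-1$ times as likely as stopping. Lemma 13 therefore gives

$$\mathbf E\,e_{L_i}(\Pi_i)\le4\psi_i/(h-1).\tag{9}$$

Apply (6) and (7) to $\Pi_i$ and $\Pi_{i+1}$, with $t=L_i$. This yields

$$\psi_{i+1}\le2\ell\Big(\frac{4\psi_i}{h-1}+L_i(\phi_{i+1}\psi_{i+1}+h\nu)\Big),$$

and so

$$\psi_{i+1}\le\frac{16\ell}{h-1}\psi_i+4\ell L_ih\nu.$$

We have $\psi_1\le N\ell$. Taking $\kappa$ a large multiple of $1/\gamma$, and $\nu$ small, makes (9) for $i=\kappa$ smaller than any prescribed inverse power of $N$. Markov's inequality gives the claim with $L_0=L_\kappa$.

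Finally, all Cauchy values are bounded by $N^{O(1)}$ w.h.p. Rounding errors accumulate only additively under stochastic matrices. Since $\zeta$ is uniform, $O(1)$ words of precision give the same partitions as exact arithmetic w.h.p. After each split, a common pairwise independent hash function compresses the labels to $O(1)$ words, w.h.p. without collisions. □

## REFERENCES

[1] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, *Randomized gossip algorithms*, IEEE Trans. Inform. Theory, 52 (2006).

[2] Y.-J. Chang and T. Saranurak, *Improved distributed expander decomposition and nearly optimal triangle enumeration*, in Proc. PODC, 2019.

[3] A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra, *Tight network topology dependent bounds on rounds of communication*, in Proc. SODA, 2017.

[4] E. Cohen, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci., 55 (1997).

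[5] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni, *Locality-sensitive hashing scheme based on p-stable distributions*, in Proc. SoCG, 2004.

[6] D. Dubhashi and D. Ranjan, *Balls and bins: A study in negative dependence*, Random Structures Algorithms, 13 (1998).

[7] F. Dufoulon, W. K. Moses Jr., and G. Pandurangan, *Fast gossip-based rumor spreading using small messages*, arXiv:2605.14376, 2026.

[8] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, *A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip*, arXiv:2106.07644, 2021.

[9] R. G. Gallager, P. A. Humblet, and P. M. Spira, *A distributed algorithm for minimum-weight spanning trees*, ACM Trans. Program. Lang. Syst., 5 (1983).

[10] B. Haeupler and D. R. Karger, *Faster information dissemination in dynamic networks via network coding*, in Proc. PODC, 2011.

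[11] B. Haeupler, M. Kim, and M. Médard, *Optimality of network coding in packet networks*, preprint, 2011.

[12] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, *A random linear network coding approach to multicast*, IEEE Trans. Inform. Theory, 52 (2006).

[13] D. Kempe, A. Dobra, and J. Gehrke, *Gossip-based computation of aggregate information*, in Proc. FOCS, 2003.

[14] D. Mosk-Aoyama, T. Roughgarden, and D. Shah, *Fully distributed algorithms for convex optimization problems*, SIAM J. Optim., 20 (2010), pp. 3260–3279.

[15] D. Mosk-Aoyama and D. Shah, *Fast distributed algorithms for computing separable functions*, IEEE Trans. Inform. Theory, 54 (2008), pp. 2997–3007.

[16] D. Nanongkai and T. Saranurak, *Dynamic spanning forest with worst-case update time: Adaptive, Las Vegas, and $O(n^{1/2-\epsilon})$-time*, in Proc. STOC, 2017.

[17] B. K. Rai and B. K. Dey, *On network coding for sum-networks*, IEEE Trans. Inform. Theory, 58 (2012).

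[18] J. Rybicki, J. Solnerzik, O. Stietel, and R. Vacus, *Space-efficient population protocols for exact majority on general graphs*, arXiv:2508.11384, 2025.

[19] H. Sun and L. Zanetti, *Distributed graph clustering by load balancing*, arXiv:1607.04984, 2016.

[20] C. Wulff-Nilsen, *Fully-dynamic minimum spanning forest with improved worst-case update time*, in Proc. STOC, 2017.
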